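# Alternating Minimization for Likelihood Ratio Estimation: Exactly Which f-Divergences Reach the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-instance learning can be made convex by coupling a predictor with latent likelihood ratios through an f-divergence. We ask for which divergences the natural solver, which updates the two in turn, finds the global minimum. We prove that it does so for all convex constraints and penalties if and only if the generator $\phi$ is twice continuously differentiable, $r\phi''(r)$ is nonincreasing and $r^2\phi''(r)$ is nondecreasing. This determines how far the convergence theorem of Csiszár and Tusnády extends among f-divergences. Inside the class, which contains the Hellinger, Jensen–Shannon and symmetric Kullback–Leibler divergences, the iterates converge and the error obeys an explicit $O(1/t)$ bound. Outside it, a strictly positive run can converge to a non-optimal point, already in five dimensions. For smooth strictly convex generators, we also find the exact condition when the latent ratios are subject only to bag constraints. This condition is weaker, and it separates the two orientations of $\chi^2$.

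## 1 Introduction

In Multiple Instance Learning (MIL), labels are attached to bags of instances, and a bag is positive when some instance in it is [1]. Many algorithms alternate between fitting a predictor and guessing instance labels [2], so their output depends on the first guess.

Li and Sminchisescu [3] set out to remove this dependence. They replace the latent labels by latent likelihood ratios, require a large enough sum of ratios in each positive bag, and fit the predictor to the ratios with an f-divergence. The program is jointly convex. They list $L_1$, $\chi^2$, Kullback–Leibler (KL) and symmetric KL as possible losses, implement an alternating solver, and justify that solver by convexity.

Convexity is not enough for this purpose. It is well known that alternation can stall at a kink of the coupling term (see [4]), which is a concern for $L_1$. Moreover, *every* f-divergence is non-differentiable where a prediction and its target both vanish. This is where MIL is meant to send the negative instances of a positive bag.

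For KL, Csiszár and Tusnády [5] proved that alternation between two convex sets nevertheless reaches the optimum. Bauschke, Combettes and Noll [6] treat a class of jointly convex Bregman distances with convex penalties. Rates are known when the coupling has a Lipschitz gradient [7], which f-divergences lack near the origin, or when the five-point inequality of [5] can be verified [8]. Hellinger and Pearson alternations have been studied for the particular sets that arise from nonnegative linear systems; see Byrne and Lee [9] and the work reviewed there.

The closest technique comes from entropy-like proximal methods [10, 11, 12], where an f-divergence links consecutive iterates of a single variable. These methods approach a solution monotonically in KL distance if

$$\phi''(1)(1-1/r)\le \phi'(r)\le \phi''(1)\log r. \tag{1}$$

On the negative side, reweighted least squares, an alternation of $\chi^2$ type, can fail by setting a coordinate exactly to zero [13]. Bolte and Pauwels [14] build a smooth convex function on which alternating iterates do not converge, although their values do reach the minimum.

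In this paper we give a condition on the divergence that is both necessary and sufficient. We are not aware of an earlier one. For sufficiency, we borrow the KL potential of [10, 11, 12], reweight it by a dual solution, and add an inequality that joins consecutive half-steps. For necessity, we follow the general strategy of [14], choosing a trajectory first and fitting a convex problem to it. Our trajectories never touch the boundary and converge to the wrong *value*.

## 2 Alternating Solution of the Joint Estimation Problem

A *generator* is a convex function $\phi:(0,\infty)\to[0,\infty)$ with $\phi(1)=0$ that is not identically zero. Let $d(p,q)=q\phi(p/q)$, extended to $[0,\infty)^2$ by lower semicontinuous closure, and let $D(p,q)=\sum_j d(p_j,q_j)$ for vectors. We minimize

$$J(p,q)=F(p)+D(p,q)+G(q),\qquad p,q\in\mathbb R^n_+ . \tag{2}$$

We call (2) a *problem* if $F$ and $G$ are closed proper convex functions, each finite at some positive vector, and $J$ has bounded sublevel sets. Here *positive* means that all coordinates are strictly positive.

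In a *bag problem*, the coordinates are partitioned into bags $B$ with thresholds $D_B>0$, and $G$ is the indicator function of the constraints $\sum_{j\in B}q_j\ge D_B$. The formulation of [3] has this form. There $q$ holds the latent ratios, and

$$F(p)=\min\Big\{\lambda\|f\|^2+\sum_i \ell(f(x_i^-))\ :\ f(x_j^+)=p_j\text{ for all }j\Big\},$$

where $\ell$ is the loss on negative instances.

A *run* starts at a positive $q^0$ with $G(q^0)<\infty$ and proceeds by

$$p^t\in\arg\min_p J(p,q^t),\qquad q^{t+1}\in\arg\min_q J(p^t,q).$$

Its error $e_t=J(p^t,q^t)-\min J$ is nonincreasing. A run is positive if all its iterates are. The relevant condition is

$$\phi\in C^2,\qquad r\phi''(r)\text{ is nonincreasing},\qquad r^2\phi''(r)\text{ is nondecreasing}. \tag{T}$$

**Theorem 1** *For any generator, the following are equivalent:*

*a) Condition (T) holds.*

*b) Every run of every problem converges to a global minimizer, and $e_t\to0$.*

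*c) Every positive run has $e_t\to0$ when $F$ and $G$ are indicator functions of compact convex subsets of $\mathbb R^5_+$.*

All proofs are in the appendix. Condition (T) places the logarithmic slope of $\phi''$ between those of KL ($\phi''=1/r$) and reverse KL ($\phi''=1/r^2$).

For intuition about smooth failures, take $\phi(r)=(r-1)^2$. Suppose that on some coordinate the ratio $p^t/q^t$ alternates between $1$ and $1/9$, while $q^{t+1}=2p^t$. The coordinate is multiplied by $2$ and $2/9$ in turn. Since $\phi'$ is linear, the averaged optimality condition sees the arithmetic mean $10/9$, which says that the coordinate should grow. The iterates follow the geometric mean $2/3$, so it vanishes. Condition (T) excludes this mismatch in both arguments of $d$.

## 3 Rate of Convergence

Write $\mathrm{kl}(z,y)=z\log(z/y)-z+y$.

**Theorem 2** *Assume (T). For every problem there is a positive vector $\rho$ such that each minimizer $(p^*,q^*)$ satisfies $p_j^*=\rho_jq_j^*$. Fix a minimizer and put*

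$$V(q)=\sum_j\rho_j^2\phi''(\rho_j)\,\mathrm{kl}(q_j^*,q_j).$$

*Every run is positive and converges to some minimizer. Along the run $V(q^t)$ is nonincreasing, and*

$$\sum_{t\ge1}e_t\le 2V(q^0)+6e_0. \tag{3}$$

*In a bag problem one can take $\rho_j\le1$ for all $j$.*

Because $e_t$ is monotone, (3) gives $e_t\le(2V(q^0)+6e_0)/t$, and also $e_t=o(1/t)$. In a bag problem, (T) bounds the weights in $V$ by $\phi''(1)$, so

$$e_t\le\frac{2\phi''(1)\sum_j\mathrm{kl}(q_j^*,q_j^0)+6e_0}{t}.$$

The kernel, the regularization parameter and the sample size enter only through the initial distance and the initial error. No smoothness of $F$ or $G$ is needed, and the solution may have zero coordinates.

## 4 The Case of Bag Constraints

For a strictly convex generator and positive $p^t$, Jensen's inequality shows that the $q$-step of a bag problem is a rescaling:

$$q_j^{t+1}=p_j^t/r_j(p^t),\qquad r_j(p)=r_B(p)=\min\Big(1,\ \frac1{D_B}\sum_{i\in B}p_i\Big)\quad\text{for }j\in B. \tag{4}$$

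This step is too rigid to sustain an oscillation, so a one-sided condition suffices.

**Theorem 3** *Let $\phi$ be differentiable and strictly convex. Every run of every bag problem has $e_t\to0$ if and only if, for each $\rho\in(0,1]$, there is a constant $c_\rho$ such that*

$$\phi'(r)\le\phi'(\rho)+c_\rho\log(r/\rho)\qquad\text{for all }r>0. \tag{S}$$

In particular, (S) holds when $r\phi''(r)$ is nonincreasing, and it fails when $\phi'(0+)$ is finite. The counterexamples behind Theorem 3 use a specially built convex set of predictions. We do not claim that they arise from a kernel norm.

## 5 Examples

### 5.1 The Support Vector Regression Program

The program implemented in [3] uses the loss $\max(|p_j-q_j|-\epsilon,0)$, which is $L_1$ for $\epsilon=0$. Here a linear kernel already produces a failure.

Let $0\le\epsilon<1$ and $0<h<1$. Take one negative instance at the origin and one bag $\{(1,0),(0,h)\}$, with the threshold $D_B=2$ prescribed in [3]. Then $F(p)=\lambda(p_1^2+p_2^2/h^2)$. Choose $0<\lambda\le h^2/2$ and start from $q^0=(1,1)$.

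The regression step returns $p=(1-\epsilon,1-\epsilon)$. The Euclidean projection of $p$ on the bag constraint is $(1,1)$, which is also the only feasible target with zero loss. The run therefore stays at the value $\lambda(1-\epsilon)^2(1+h^{-2})$.

However, $p=(2-2\epsilon,0)$ and $q=(2-\epsilon,\epsilon)$ give the value $4\lambda(1-\epsilon)^2$. The ratio of the two values is unbounded as $h\to0$.

### 5.2 Common Divergences

Table 1: Whether alternation always reaches the optimal value. Stars mark the candidates listed in [3], up to linear terms.

| $d(p,q)$ | $\phi''(r)$, up to a factor | All problems | Bag problems |
|---|---|---|---|
| $L_1$ * | kink at 1 | no | no |
| KL * | $1/r$ | yes | yes |
| Reverse KL | $1/r^2$ | yes | yes |
| Symmetric KL * | $1/r+1/r^2$ | yes | yes |
| Squared Hellinger | $r^{-3/2}$ | yes | yes |
| Jensen–Shannon | $1/(r+r^2)$ | yes | yes |
| $(p-q)^2/p$ * | $r^{-3}$ | no | yes |
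| $(p-q)^2/q$ | $1$ | no | no |
| $(p-q)^2/(p+q)$ | $(1+r)^{-3}$ | no | no |

For the power family $\phi''(r)=r^{\alpha-2}$, the exact range is $0\le\alpha\le1$ for all problems and $\alpha\le1$ for bag problems.

## 6 Conclusion

All f-divergences make likelihood ratio estimation jointly convex, but only some make alternation a reliable solver. We have identified them for general convex constraints and, among smooth strictly convex generators, for bag constraints. Replacing $L_1$ by a divergence that satisfies (T) gives an alternating MIL algorithm that reaches the optimum from every positive feasible start. We have not obtained a rate under the weaker condition (S).

## Appendix: Proofs

### A.1 Preliminaries

Exchanging the arguments of $d$ replaces $\phi$ by $\hat\phi(r)=r\phi(1/r)$. We have

$$\hat\phi'(1/r)=\phi(r)-r\phi'(r),\qquad \hat\phi''(r)=r^{-3}\phi''(1/r),$$

so (T) passes to $\hat\phi$. Under (T), a zero of $\phi''$ would propagate in both directions, hence $\phi''>0$. Also $\phi''(r)\ge\phi''(1)/r$ for $r\le1$. Thus $\phi'(0+)=-\infty$, and likewise $\hat\phi'(0+)=-\infty$.

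If $\phi'(0+)=-\infty$ and $q^t$ is positive, then so is $p^t$. Otherwise, moving towards a positive point of $\operatorname{dom}F$ would have directional derivative $-\infty$. By symmetry, all runs are positive under (T).

Put $\Delta_\phi(u,v)=\phi(u)-\phi(v)-\phi'(v)(u-v)$. For differentiable $\phi$ and a positive run, optimality of $p^t$ means that

$$F(p^t)\le F(z)+\sum_j\phi'(p_j^t/q_j^t)(z_j-p_j^t)\qquad\text{for all }z. \tag{5}$$

Taking $z=p^{t-1}$, and arguing symmetrically for the $q$-step, gives

$$J(p^{t-1},q^t)-J(p^t,q^t)\ge\sum_jq_j^t\,\Delta_\phi\Big(\frac{p_j^{t-1}}{q_j^t},\frac{p_j^t}{q_j^t}\Big), \tag{6}$$

$$J(p^t,q^t)-J(p^t,q^{t+1})\ge\sum_jp_j^t\,\Delta_{\hat\phi}\Big(\frac{q_j^t}{p_j^t},\frac{q_j^{t+1}}{p_j^t}\Big)=\sum_jq_j^t\,\Delta_\phi\Big(\frac{p_j^t}{q_j^t},\frac{p_j^t}{q_j^{t+1}}\Big). \tag{7}$$

Summed over $t\ge1$, the right-hand sides of (6) and (7) total at most $e_0$.

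### A.2 Proof of Theorem 2

Let $\psi$ be a generator satisfying (T) with $\psi''(1)=1$. Then $\psi''(r)$ lies between $1/r$ and $1/r^2$. By integration, $\psi$ satisfies (1), and so does $\hat\psi$. Define

$$\delta(x,y)=y\psi(x/y),\qquad A(x,y)=x\psi'(x/y)-x+y,\qquad \hat A(x,y)=y\hat\psi'(y/x)-y+x.$$

Then $A+\hat A=\delta$, and $A,\hat A\ge0$ by (1). The potential $V$ will control $A$ after $p$-steps and $\hat A$ after $q$-steps. The next lemma joins the two.

**Lemma 1** *Let $x,y,x',y'>0$.*

*(i) If $x<y$, then $\delta(x,y)\le2A(x,y)+2\hat A(x',y)\mathbf 1_{x'<y}+6y\,\Delta_\psi(x'/y,x/y)$.*

*(ii) If $x>y$, then $\delta(x,y)\le2A(x,y)+2\hat A(x,y')\mathbf 1_{x>y'}+2x\,\Delta_{\hat\psi}(y/x,y'/x)$.*

*Proof.* (i) By homogeneity let $y=1$. Put $h(v)=v\psi''(v)$, so that $1\le h(v)\le1/v$ on $(0,1]$. The function $\hat A(v,1)=\int_v^1(h-1)$ is nonincreasing there, which settles the case $x'\le x$. If $x'>1$, replacing it by $1$ lowers the right-hand side.

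Now let $x<x'\le1$, and put

$$M=h(x'),\qquad R=\Delta_\psi(x',x)=\int_x^{x'}(x'-v)\frac{h(v)}v\,dv .$$

For $v\le x'$ we have $vh(v)\le x'M$, so $h(v)-M\le h(v)(x'-v)/v$. Also $Mx'\le1$, so $M-1\le M(1-x')$. Therefore

$$\hat A(x,1)-\hat A(x',1)\le R+M(x'-x)(1-x')\le R+M^2(x'-x)^2+\tfrac14(1-x)^2 .$$

On $[x,x']$ we have $\psi''\ge M/x'\ge M^2$, so $M^2(x'-x)^2\le2R$. On $(0,1]$ we have $\psi''\ge1$, so $(1-x)^2\le2\delta(x,1)$. Thus

$$\delta(x,1)\le A(x,1)+\hat A(x',1)+3R+\tfrac12\delta(x,1),$$

which is (i).

(ii) Let $x=1$ and $\hat h(v)=v\hat\psi''(v)$. As above, $A(1,v)=\int_v^1(\hat h-1)$ is nonincreasing on $(0,1]$. So is $\hat A(1,v)$, because its derivative is $\hat\psi'(v)+\hat h(v)-1$ and

$$-\hat\psi'(v)\ge v^2\hat\psi''(v)\int_v^1\frac{dw}{w^2}=(1-v)\hat h(v)\ge\hat h(v)-1 .$$

As in (i), we may therefore assume $y<y'\le1$.

Put $M=\hat\psi''(y')$ and $R=\Delta_{\hat\psi}(y,y')$. Since $\hat\psi''$ is nonincreasing,

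$$R\ge \tfrac12M(y'-y)^2,\qquad \hat\psi'(y')^2=2\int_{y'}^1(-\hat\psi')\hat\psi''\le2M\hat\psi(y').$$

Hence

$$\hat\psi(y)=\hat\psi(y')+R+(y'-y)|\hat\psi'(y')|\le\hat\psi(y')+R+2\sqrt{R\hat\psi(y')}\le2\hat\psi(y')+2R .$$

Finally, $\hat\psi(y)=\delta(1,y)$, and $\hat\psi(y')=A(1,y')+\hat A(1,y')\le A(1,y)+\hat A(1,y')$. ∎

**Recentering at a dual solution.** Let $(p^*,q^*)$ be a minimizer. The subdifferential of a sum of two proper convex functions is the sum of their subdifferentials when one function is continuous at a point where both are finite [15, Theorem 23.8]. So there is $(\alpha,\beta)\in\partial D(p^*,q^*)$ with $-\alpha\in\partial F(p^*)$ and $-\beta\in\partial G(q^*)$. By homogeneity, $d(p,q)\ge\alpha_jp+\beta_jq$, with equality at $(p_j^*,q_j^*)$.

There is $\rho_j>0$ with $\phi'(\rho_j)=\alpha_j$. If not, then $\phi'<\alpha_j$ everywhere, and $\hat\phi'(1/r)\ge\phi(r)-\alpha_jr\ge\beta_j$, contradicting $\hat\phi'(0+)=-\infty$. Put $\bar\beta_j=\phi(\rho_j)-\rho_j\alpha_j\ge\beta_j$.

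By strict convexity, $d(p,q)-\alpha_jp-\bar\beta_jq$ is nonnegative and vanishes exactly when $p=\rho_jq$. Its value at $(p_j^*,q_j^*)$ is $(\beta_j-\bar\beta_j)q_j^*\le0$. Hence $p_j^*=\rho_jq_j^*$ and $(\bar\beta_j-\beta_j)q_j^*=0$.

Use the variables $x_j=p_j/\rho_j$ and $y_j=q_j$, and set

$$w_j=\rho_j^2\phi''(\rho_j),\qquad\psi_j(r)=\big(\phi(\rho_jr)-\alpha_j\rho_jr-\bar\beta_j\big)/w_j,$$

$$\tilde F(x)=F(p)-F(p^*)+\langle\alpha,p-p^*\rangle,\qquad\tilde G(y)=G(q)-G(q^*)+\langle\bar\beta,q-q^*\rangle .$$

Each $\psi_j$ is a generator satisfying (T) with $\psi_j''(1)=1$. We have $\tilde F\ge0$ and $\tilde G\ge\langle\bar\beta-\beta,q\rangle\ge0$, and

$$J-\min J=\tilde F(x)+\sum_jw_j\delta_j(x_j,y_j)+\tilde G(y). \tag{8}$$

So the minimizers are exactly the points $x=y=z$ with $\tilde F(z)=\tilde G(z)=0$, and the same $\rho$ serves for all of them. In a bag problem $G$ is nonincreasing in each coordinate. Then $\hat\phi'(1/\rho_j)=\bar\beta_j\ge\beta_j\ge0$, so $\rho_j\le1$.

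**The potential.** Let $z=q^*$ come from any minimizer. Apply (5) to the form (8) and use $\psi_j'\le\log$:

$$\tilde F(x^t)+\sum_jw_jA_j(x_j^t,y_j^t)\le\sum_jw_j\Big(z_j\log\frac{x_j^t}{y_j^t}+y_j^t-x_j^t\Big)=V(y^t)-V(x^t). \tag{9}$$

Symmetrically,

$$\tilde G(y^{t+1})+\sum_jw_j\hat A_j(x_j^t,y_j^{t+1})\le V(x^t)-V(y^{t+1}). \tag{10}$$

Thus $V$ does not increase at any half-step. The left-hand sides of (9) and (10), summed over $t\ge0$, total at most $V(q^0)$.

For $t\ge1$, bound $\delta_j(x_j^t,y_j^t)$ in (8) by Lemma 1 with $x'=x_j^{t-1}$ and $y'=y_j^{t+1}$. A term $\hat A_j(x_j^t,y_j^{t+1})$ is used at most once: at time $t$ if $x_j^t>y_j^{t+1}$, or at time $t+1$ if $x_j^t<y_j^{t+1}$. After multiplication by $w_j$, the $\Delta$ terms are those of (6) and (7). Summing over $t$ and $j$ proves (3).

The run is bounded, and by lower semicontinuity its cluster points are minimizers. Define $V$ using one of them. Then $V(y^t)\to0$ along a subsequence. By monotonicity, $V(y^t)$ and $V(x^t)$ tend to zero along the whole sequence, so the run converges. ∎

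### A.3 Proof of Theorem 1

Theorem 2 gives a) ⇒ b), and b) ⇒ c) is immediate. For c) ⇒ a) we construct failures.

**Lemma 2** *Let $\phi$ be differentiable and put $a(s)=\phi'(e^s)$. Suppose that $u_1,\dots,u_m$ have mean $\bar u$ and that $\bar a=\frac1m\sum_i a(u_i)>a(\bar u)$. Then there are compact convex sets $P,Q\subset\mathbb R_+^{m+3}$ and a positive run between them that converges to a non-optimal point, with $\lim e_t>0$.*

*Proof.* The function $a$ is continuous and nondecreasing, hence differentiable almost everywhere. Make the following choices.

- Take $\sigma$ with $a(\bar u)<a(\sigma)<\bar a$ at which $a$ is differentiable.
- Take $r_0$ with $\phi(r_0)>0$ at which $\phi'$ is differentiable. Then $\mu=\phi'(r_0)\ne0$.
- Take $\bar u<\tau_-<\tau_+<\sigma$ with $\gamma=a(\tau_+)-a(\tau_-)>0$.
- For $t\ge1$, take $\tau_t\in[\tau_-,\tau_+]$ with $a(\tau_t)=a(\tau_+)-\gamma/t$.

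**The trajectory.** Starting from $\xi_i^0=c_0=1$, and reading the indices of $u$ modulo $m$, define

$$\xi_i^t=\xi_i^{t-1}e^{u_{i+t}-\sigma}\quad(1\le i\le m),\qquad c_t=c_{t-1}e^{\tau_t-\sigma}.$$

Then $\xi^t=O(e^{(\bar u-\sigma)t})$ and $e^{(\tau_--\sigma)t}\le c_t\le e^{(\tau_+-\sigma)t}$. So $c_t$ and $\xi^t/c_t$ both decay exponentially. The slower coordinate $c_t$ will keep the iterates in convex position.

Put $\kappa_t=a(\sigma)-a(\tau_t)$, so that $\kappa_t-\kappa_{t+1}=\gamma/(t(t+1))$, and let

$$E_t=\sum_{i\ge t}\tfrac12(\kappa_i+\kappa_{i+1})(c_i-c_{i+1})=O(c_t).$$

Define

$$p^t=\Big(\xi^t,\ c_t,\ e^\sigma-\sum_i\xi_i^t-c_t,\ r_0+E_t/\mu\Big),\qquad q^{t+1}=\big(e^{-\sigma}p_1^t,\dots,e^{-\sigma}p_{m+2}^t,\ 1\big).$$

These vectors are positive for large $t$, and $p^t\to p^\infty=(0,0,e^\sigma,r_0)$. Let

$$Q=\Big\{q\ge0:\ \sum_{j\le m+2}q_j=1,\ q_{m+3}=1\Big\}.$$

By Jensen's inequality, $q^{t+1}$ minimizes $D(p^t,\cdot)$ on $Q$. The minimum is $\phi(e^\sigma)+\phi(r_0+E_t/\mu)$. It tends to $\phi(e^\sigma)+\phi(r_0)$, which is also the value at the limit point.

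**Convex position.** By the choice of $\sigma$ and $r_0$, the gradient of $D(\cdot,q^t)$ at $p^t$ is

$$g^t=\big(a(u_{1+t}),\dots,a(u_{m+t}),\ a(\tau_t),\ a(\sigma)+O(c_t),\ \mu+O(c_t)\big).$$

For $k\ne t$ and $l=\min(k,t)$ this gives, with constants independent of $k$ and $t$,

$$\langle g^t,p^k-p^t\rangle=E_k-E_t-\kappa_t(c_k-c_t)+O\big(e^{(\bar u-\sigma)l}+c_l^2\big).$$

Since $\kappa$ is decreasing, the main term equals

$$\sum_{i=l}^{\max(k,t)-1}\Big|\frac{\kappa_i+\kappa_{i+1}}2-\kappa_t\Big|(c_i-c_{i+1})\ \ge\ \frac{\kappa_l-\kappa_{l+1}}2(c_l-c_{l+1})\ \ge\ \frac{\gamma(1-e^{\tau_+-\sigma})\,c_l}{2l(l+1)}.$$

This dominates the error term for large $l$. Hence there is $t_0$ such that $\langle g^t,p^k-p^t\rangle>0$ for all distinct $k,t\ge t_0$.

**A better point.** Let $\theta=m(\bar a-a(\sigma))/2>0$ and

$$p^\circ=p^\infty+\varepsilon\,(1,\dots,1,\ 0,\ -m,\ -\theta/\mu).$$

For small $\varepsilon>0$ this vector is nonnegative, and

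$$\min_QD(p^\circ,\cdot)=\phi(e^\sigma)+\phi(r_0-\varepsilon\theta/\mu)<\phi(e^\sigma)+\phi(r_0).$$

We have $\langle g^t,p^\circ-p^\infty\rangle=\varepsilon(\theta+O(c_t))$, and $\langle g^t,p^\infty-p^t\rangle\ge0$ by letting $k\to\infty$ above. After increasing $t_0$, it follows that $\langle g^t,p^\circ-p^t\rangle>0$ for all $t\ge t_0$.

Let $P$ be the closed convex hull of $p^\circ$ and $\{p^t:t\ge t_0\}$. Then $\langle g^t,p-p^t\rangle\ge0$ for all $p\in P$, so $p^t$ minimizes $D(\cdot,q^t)$ on $P$. The sequence started at $q^{t_0}$ is the required run. ∎

**Kinks.** Suppose that $\phi$ has one-sided derivatives $\gamma_-<\gamma_+$ at some $r$. Take a point of differentiability $r_0$ with $\phi(r_0)>0$, and let $(\mu,\nu)=\nabla d(r_0,1)$. Both entries are nonzero, since $d$ is convex and attains the value $0$ in each variable separately. With $\varepsilon=r(\gamma_+-\gamma_-)/3$, put

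$$p=(r,r_0),\quad q=(1,1),\quad u=\Big(r,\frac{\varepsilon-r\gamma_+}\mu\Big),\quad v=\Big(1,\frac{\varepsilon-\phi(r)+r\gamma_-}\nu\Big).$$

The directional derivatives of $D$ at $(p,q)$ along $(u,0)$, $(0,v)$ and $(u,v)$ are $\varepsilon$, $\varepsilon$ and $-\varepsilon$. Let $P$ and $Q$ be short segments from $p$ along $u$ and from $q$ along $v$. The constant sequence $(p,q)$ is then a positive, non-optimal run. Adding three coordinates fixed at $1$ places it in $\mathbb R^5_+$.

**Conclusion.** Assume c). By the previous paragraph, $\phi$ is differentiable. By Lemma 2 with $m=2$, the continuous function $a$ is midpoint concave, hence concave. Exchanging the two sets and dropping one half-step turns a run for $\hat\phi$ into a run for $\phi$. So the same argument shows that

$$b(s)=\hat\phi'(e^{-s})=\phi(e^s)-e^sa(s)$$

is concave.

The right derivatives satisfy $b_+'(s)=-e^sa_+'(s)$. Thus $a_+'(s)$ is nonincreasing and $e^sa_+'(s)$ is nondecreasing. These two properties together exclude jumps, so $a\in C^1$ and $\phi\in C^2$. Since $a'(s)=e^s\phi''(e^s)$, they are exactly (T). ∎

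### A.4 Proof of Theorem 3

**Necessity.** Condition (S) says that $a(s)=\phi'(e^s)$ has a supporting line from above at every $s\le0$. If this fails at $s_0$, then some chord with endpoints $u<s_0<u'$ passes strictly above $a(s_0)$. Perturbing the weights of the endpoints to rational ones gives $u_1,\dots,u_m\in\{u,u'\}$ with $\bar u<0$ and $\bar a>a(\bar u)$.

By strict convexity, we can choose $\sigma<0$ and $r_0<1$ in Lemma 2. Replace $Q$ by the bags $\{1,\dots,m+2\}$ and $\{m+3\}$, both with threshold $1$. By (4), the $q$-steps are unchanged for large $t$, so the failure persists.

**Sufficiency.** In (S) we must have $c_\rho>0$, so $\phi'(0+)=-\infty$. By A.1 and (4), the run is positive. It is also bounded. Put

$$H(p)=\min_q\{D(p,q)+G(q)\}=\sum_BD_B\,\phi(r_B(p)),$$

with $\phi(0)=\phi(0+)$. This function is convex, and the term of bag $B$ has partial derivatives $\phi'(r_B(p))$ wherever $r_B(p)>0$. Write $r^t=r(p^t)$ and $v_j^t=p_j^t/q_j^t$.

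*Step 1: the increments vanish.* By (6) and (7),

$$q_j^t\,\Delta_\phi(r_j^{t-1},v_j^t)\to0,\qquad q_j^t\,\Delta_\phi(v_j^t,r_j^t)\to0. \tag{11}$$

Given $\varepsilon>0$, let $\omega=\inf_{0<w\le1+\varepsilon}[\phi'(w+\varepsilon/2)-\phi'(w)]>0$. If $r\le1$ and $|v-r|\ge\varepsilon$, integration gives

$$\Delta_\phi(r,v)\ge\omega\varepsilon/2,\qquad\Delta_\phi(v,r)\ge\omega|v-r|/2 .$$

Since $q^t$ is bounded, it follows that $q_j^t|v_j^t-r_j^t|\to0$. At each time, each bag contains some $j$ with $q_j^t\ge D_B/|B|$. Applying both parts of (11) to that index shows that $r^t-r^{t-1}\to0$.

*Step 2: behavior near a cluster point.* Let $p^t\to\bar p$ along a subsequence. We claim that along it

$$v_j^t\to r_j(\bar p)>0\ \ \text{if }\bar p_j>0,\qquad\liminf p_j^t\phi'(v_j^t)\ge0\ \ \text{if }\bar p_j=0. \tag{12}$$

The first part follows from Step 1, because $p_j^t-r_j^tq_j^t\to0$ keeps $q_j^t$ away from zero. For the second part, only the times with $v=v_j^t<1$ matter.

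If $\phi(0+)<\infty$, convexity gives $p_j^t|\phi'(v)|\le q_j^t(\phi(0+)-\phi(v))$. This tends to zero because $q_j^t$ is bounded and $q_j^tv\to0$.

If $\phi(0+)=\infty$, the boundedness of $H(p^t)$ gives $r_j^t\ge2c$ for some $c>0$ and all $t$. For $c\le v<1$, $\phi'(v)$ is bounded. For $v<c$ we have $\Delta_\phi(r_j^{t-1},v)\ge c(\phi'(c)-\phi'(v))$, and so

$$p_j^t|\phi'(v)|\le p_j^t|\phi'(c)|+q_j^t\Delta_\phi(r_j^{t-1},v)/c\to0 .$$

*Step 3: $r^t$ converges.* Let $S$ be the support of $\bar p$, and let $z\ge0$ vanish outside $S$. Note that $H(\bar p)<\infty$ by lower semicontinuity. From (5) and (12),

$$F(\bar p)\le F(z)+\sum_{j\in S}\phi'(r_j(\bar p))(z_j-\bar p_j)\le F(z)+H(z)-H(\bar p).$$

So $\bar p$ minimizes $F+H$ among vectors supported in $S$. Each bag term of $H$ is affine on the segment between two such minimizers, so by strict convexity they have the same $r$. As there are finitely many supports, $r^t$ has finitely many cluster points. Its increments vanish, hence $r^t\to r^\infty$.

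*Step 4: averaging.* We have

$$\log v_j^t=\log r_j^{t-1}+\log p_j^t-\log p_j^{t-1},$$

and $p^t$ is bounded. Thus $\limsup\frac1T\sum_{t=1}^T\log v_j^t\le\log r_j^\infty$. Apply (S) with $\rho=r_j^\infty$, or with $\rho=1$ if $r_j^\infty=0$. This gives

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\phi'(v_j^t)\le g_j:=\phi'(r_j^\infty), \tag{13}$$

where $\phi'(0)=-\infty$.

By (12) and compactness, $F(p^t)+\sum_jp_j^t\phi'(v_j^t)$ is bounded below. Averaging (5) with a positive $z\in\operatorname{dom}F$ therefore shows that every $g_j$ is finite.

Fix a cluster point $\bar p$. Then $g$ is the gradient of $H$ at $\bar p$, and $H(p^t)\to H(\bar p)$. Also $\langle g,p^t\rangle\to\langle g,\bar p\rangle$, because the bag sums converge wherever $g\ne0$. By (12) and compactness,

$$\liminf\sum_jp_j^t\phi'(v_j^t)\ge\langle g,\bar p\rangle .$$

Averaging (5) for any $z\in\operatorname{dom}F$ and using (13), we obtain

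$$\liminf F(p^t)\le F(z)+\langle g,z-\bar p\rangle\le F(z)+H(z)-H(\bar p).$$

Hence the nonincreasing sequence $J(p^t,q^{t+1})=F(p^t)+H(p^t)$ tends to $\min J$, and $e_t\to0$. ∎
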